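# Adaptivity barely helps for testing monotonicity of halfspaces with relative error

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Servedio, Tan and Waingarten showed that monotonicity of a halfspace over $\{-1,1\}^n$ can be tested with $\mathrm{poly}(\log n,1/\varepsilon)$ adaptive queries, exponentially fewer than non-adaptive testers need. We show that this fails in the relative-error model, where distance is measured as a fraction of the satisfying assignments and the tester may also sample them.

Let $C/\sqrt n\le\varepsilon\le c$, for suitable constants $C$ and $c$. We prove that adaptive testers need $\tilde\Omega(\sqrt n/\varepsilon)$ oracle calls. A two-sided non-adaptive tester, whose queries depend only on its samples and coins, matches this bound. More generally, for halfspaces that accept at least a $2^{-L}$ fraction of the cube, with $L\ge C$, the adaptive complexity is $\tilde\Theta(\min\{L/\varepsilon^2,\sqrt n/\varepsilon\})$.

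## 1 Introduction

The study of monotonicity testing for Boolean functions began with [GGL+00]. For arbitrary functions of $n$ variables, $\tilde O(\sqrt n/\varepsilon^2)$ non-adaptive queries suffice [KMS15], and almost $\sqrt n$ queries are needed even with adaptivity [CCC+25].

Halfspaces, or linear threshold functions (LTFs), behave very differently. Non-adaptive testers still need almost $\sqrt n$ queries when the input is promised to be an LTF [CDST15]. However, Chen, Servedio, Tan and Waingarten [CSTW17], extending a result of Belovs and Blais [BB16] for regular LTFs, gave an adaptive tester that makes $\mathrm{poly}(\log n,1/\varepsilon)$ queries.

**The role of balance.** The algorithm of [CSTW17] maintains a restriction of the input that takes each output value with probability $\Omega(\varepsilon)$. This is harmless in the standard model, since a less balanced function is close to a constant. But it means that the algorithm says nothing about an LTF with few satisfying assignments, such as a tight knapsack constraint. We ask whether the power of adaptivity survives without balance.

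The *relative-error* model of [CDH+25] was designed for such functions. Given $f\colon\{-1,1\}^n\to\{0,1\}$, let $F=f^{-1}(1)$, and call $p=|F|/2^n$ the *volume* of $f$. In this model $f$ is *$\varepsilon$-far* from monotone if it differs from every monotone function on at least $\varepsilon|F|$ points. An $\varepsilon$-tester may query $f$ and may draw uniform samples from $F$, and both count as oracle calls. With probability at least $2/3$ it must accept monotone inputs and reject $\varepsilon$-far ones. As in [CDH+25], a tester is *non-adaptive* if it first draws its samples and then makes all of its queries in one round.

Two upper bounds for LTFs follow from earlier work. The general tester of [CDH+25] makes $O(n/\varepsilon)$ calls, and [CSTW17] run with distance parameter $\varepsilon p$ makes $\mathrm{poly}(\log n,1/(\varepsilon p))$ calls. For constant $\varepsilon$, the only lower bound we know of is the logarithmic one inherited from [CDST15]. Our main result is a polynomial lower bound.

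**Theorem 1 (Main).** *There are constants $c,C>0$ such that the following holds. Let $C/\sqrt n\le\varepsilon\le c$ and $L\ge C$, and put*
$$T=\min\{L/\varepsilon^2,\ \sqrt n/\varepsilon\}.$$
*Every relative-error $\varepsilon$-tester for monotonicity of $n$-variable LTFs of volume at least $2^{-L}$ makes $\Omega(T/\log T)$ oracle calls. This holds for adaptive testers with two-sided error, even if all weights lie in $\{-1,0,1\}$.*

Both terms of the minimum are tight. Throughout, a tilde hides powers of $\log(n/\varepsilon)$. We count oracle calls and not running time.

**Theorem 2.** *Let $0<\varepsilon\le1/2$. Monotonicity of $n$-variable LTFs has the following relative-error $\varepsilon$-testers:*

*(a) a non-adaptive tester with two-sided error that makes $\tilde O(\sqrt n/\varepsilon)$ calls, with no assumption on the volume;*

*(b) an adaptive tester with one-sided error that makes $\tilde O(L/\varepsilon^2)$ calls, given $L\ge1$ such that the volume is at least $2^{-L}$.*

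So, in the range of $\varepsilon$ covered by Theorem 1, adaptivity saves two-sided testers at most a polylogarithmic factor over the class of all LTFs. For small constant $\varepsilon$, a polylogarithmic tester like that of [CSTW17] exists exactly when $L\le\mathrm{polylog}(n)$. The adaptive cost grows linearly in $L$, up to logarithmic factors, until it meets the non-adaptive bound at $L\approx\sqrt n$.

The LTF promise is essential in Theorem 2(a). Arbitrary functions require $\tilde\Omega(n)$ calls non-adaptively and $\tilde\Omega(n^{2/3})$ adaptively [CDH+25].

A much simpler form of our reduction handles the distribution-free model. There the tester gets queries and labelled samples from an unknown distribution, and distance is measured under that distribution.

**Theorem 3.** *Distribution-free $1/4$-testing of monotonicity of $n$-variable LTFs requires $\Omega(n/\log n)$ oracle calls, even with adaptivity and two-sided error. It can be done with $O(n)$ samples and no queries.*

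### 1.1 A high-level overview of the lower bound

Fix a small constant $\varepsilon$. Consider an LTF with weight $1$ on a hidden constant fraction of its variables, weight $0$ on the rest, and threshold about $\lambda n$. Most of its satisfying assignments exceed the threshold by only $O(1/\lambda)$. Giving weight $-1$ to just $k\approx1/\lambda^2$ variables therefore makes it far from monotone.

Samples show a bias of about $\lambda$ in each relevant coordinate, so about $k$ of them are needed to see the sign of a weight. For queries, finding the negative weights is a set disjointness problem of size $n/k$. The two costs are equal when $k=\sqrt n$.

The difficulty is to treat both oracles together. In a communication protocol, Alice and Bob can answer a query with $O(\log n)$ bits. They must also agree on uniform points from a set of density $2^{-\Theta(\sqrt n)}$ that neither of them knows.

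We let them choose candidate samples first, using public coins, and then pad their instance with dummy variables so that it fits those samples. Every secret coordinate is made to look as if it had weight $-1$. The dummy coordinates are biased the other way, by the right amount to hide this once all coordinates are shuffled. A rejection step then produces uniform satisfying assignments.

### 1.2 An overview of the algorithms and why they work

Let $\mu_i$ be the mean of $x_i$ over $F$. If an LTF is far from monotone, then for some $k$ it has $k$ coordinates with $\mu_i\le-\tilde\Omega(\varepsilon/\sqrt k)$. Both algorithms look for such a coordinate in a random subcube through a sample.

The non-adaptive algorithm first estimates every $\mu_i$. This already suffices if $k$ is well below $\varepsilon\sqrt n$. Otherwise it freezes the strongly biased coordinates and frees about a $1/k$ fraction of the others. The resulting subcubes are balanced often enough because, as we show, the uniform distribution on any LTF is at most $4n$ times a product distribution. In each subcube the algorithm estimates the degree-1 Fourier coefficients, using a learned LTF to reduce the variance.

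The adaptive algorithm runs a branching process in which each subcube that is seen to be non-constant spawns two random subcubes of a quarter of its dimension. Peres's noise sensitivity theorem keeps the population small. It also supplies the second moment bound needed to show that the process finds a violation.

### 1.3 Relation to previous work

Reductions from communication complexity to property testing are due to Blais, Brody and Matulef [BBM12]. Our addition is the simulation of the sample oracle. The lower bounds of [CDH+25] use variants of Talagrand's random DNF, which are not LTFs.

Testing *whether* a function is an LTF with relative error is a different problem. For it, [CDH+26a] prove an $\tilde\Omega(\log n)$ lower bound on the cube, and [CDH+26b] give algorithms in Gaussian space. Theorem 1 implies that testing whether an arbitrary function is a *monotone* LTF, to small constant relative error, requires $\Omega(\sqrt n/\log n)$ calls.

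The idea of passing to smaller and smaller balanced restrictions comes from [CSTW17] and the bisection algorithm of [BB16]. Lemma 3.1 is a counterpart, without any regularity assumption, of their lemmas on squared negative weights. Our branching process is in the spirit of "go with the winners" [AV94]. Exponential tilting and control variates are standard techniques, and Lemma 3.2 is a form of reverse Chernoff bound. See [KK19] for a broader study of LTFs of small volume.

### 1.4 Organization

Section 2 collects background, and Section 3 proves structural results about LTFs of arbitrary volume. Section 4 proves Theorems 1 and 3 and can be read directly after Section 2. Section 5 proves Theorem 2.

## 2 Background

We assume that $n\ge2$, $\varepsilon\le1/2$ and $F\neq\emptyset$, and we write $\ell=\log_2(n/\varepsilon)$. For a set $G$, the notation $x\sim G$ means that $x$ is uniform in $G$.

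### 2.1 LTFs and Fourier coefficients

An LTF has the form $f(x)=\mathbf 1[w\cdot x\ge\theta]$. We write
$$\hat f(i)=\mathbb E[f(x)x_i],\qquad \mu_i=\mathbb E_{x\sim F}[x_i]=\hat f(i)/p,\qquad F_i=\{x\in F: x^{\oplus i}\notin F\},$$
where $x^{\oplus i}$ is $x$ with bit $i$ flipped. The points of $F\setminus F_i$ cancel in pairs in $\mu_i$, and every point of $F_i$ has $x_i=\mathrm{sign}(w_i)$. Hence $\mu_iw_i\ge0$ and
$$|F_i|=|\mu_i|\cdot|F|. \tag{1}$$
In particular, if $\hat f(i)<0$ then a $2|\hat f(i)|$ fraction of the edges in direction $i$ violate monotonicity.

### 2.2 Restrictions

The restriction $\rho(x,R)$ leaves the variables in $R$ free and fixes the others according to $x$. We write $f_\rho$ for the restricted function, which is again an LTF.

A *$\delta$-random subset* contains each element independently with probability $\delta$. A *$\delta$-random restriction* is $\rho(x,R)$ for a uniform $x$ and a $\delta$-random $R$. A *$\delta$-random extension* of $\rho$ applies such a restriction to the free variables of $\rho$.

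### 2.3 Useful results from prior work

**Fact 2.1** ([KMS15]; see [CSTW17, Section 3.1]). *Let $f$ be an LTF and $N=\{i:w_i<0\}$. For an assignment $u$ to the variables outside $N$, let $p_u$ be the mean of the restricted function. The relative distance of $f$ from monotone equals $\mathbb E_u[\min\{p_u,1-p_u\}]/p$.*

**Theorem 2.2** ([KS92, Raz92]). *Suppose Alice holds $a\in\{0,1\}^r$, Bob holds $b\in\{0,1\}^r$, and $\iota=\sum_ja_jb_j$ is promised to be $0$ or $1$. Any public-coin protocol that computes $\iota$ with error at most $2/5$ uses $\Omega(r)$ bits.*

**Theorem 2.3** ([BEHW89]). *Draw $q\ge2$ independent examples from any distribution, labelled by an LTF on at most $d$ variables, where $d\ge1$. With probability $1-\zeta$, every LTF consistent with them has error $O((d\log q+\log(1/\zeta))/q)$.*

For a random string $y$, let $\Delta(y)$ be the Kullback–Leibler divergence, in nats, of its law from the uniform distribution. If $R$ is a $\delta$-random subset of $J$, Shearer's inequality gives $\mathbb E_R\,\Delta(x_R)\le\delta\Delta(x_J)$. By the inequalities of Pinsker and Jensen,
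$$\mathbb E_R\,d_{\rm TV}(x_R,\text{uniform})\le\sqrt{\delta\,\Delta(x_J)/2}. \tag{2}$$

We also need Peres's theorem [Per04] with its dependence on the volume. We include his argument.

**Lemma 2.4.** *Let $g$ be an LTF of volume $p$, let $1/\delta$ be an integer, and let $\rho$ be a $\delta$-random restriction. Then*
$$\mathbb E\,\mathrm{Var}(g_\rho)\le p\sqrt{2\delta\ln(1/p)}\le\sqrt\delta .$$

*Proof.* We may assume $p>0$. Assign each variable independently to one of $m=1/\delta$ blocks $R_1,\dots,R_m$, and condition on the blocks. Draw independent uniform $x,x'$. Let $x^{(j)}$ be $x$ with block $j$ copied from $x'$, and let $\sigma_j\in\{-1,0,1\}$ be the sign of $w\cdot(x-x^{(j)})$. The $\sigma_j$ are independent and symmetric.

We have $|g(x)-g(x^{(j)})|=\sigma_j(g(x)-g(x^{(j)}))$. Swapping block $j$ between $x$ and $x'$ then shows that $\mathbb E\,\mathrm{Var}(g_{\rho(x,R_j)})=\mathbb E[\sigma_jg(x)]$.

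Put $\Sigma=\sum_j\sigma_j$. For all $s>0$,
$$e^{s\,\mathbb E[\Sigma\mid g(x)=1]}\le\mathbb E[e^{s\Sigma}]/p\le e^{s^2m/2}/p.$$
Optimizing $s$ gives $\mathbb E[\Sigma g(x)]\le p\sqrt{2m\ln(1/p)}$. Divide by $m$ and average over the blocks. ∎

## 3 Structural results about LTFs of arbitrary volume

Throughout this section $f$ is an LTF. We make no assumption on its weights or its volume.

### 3.1 Far-from-monotone LTFs have negatively biased coordinates

**Lemma 3.1.** *If $f$ is $\varepsilon$-far from monotone, then for some $k\in[n]$ there is a set $K$ of $k$ coordinates such that every $i\in K$ has*
$$\mu_i\le-\beta,\qquad\text{where }\ \beta=\varepsilon/\sqrt{3k\ell}.$$

*Proof.* Let $v$ be the unit vector proportional to $(w_i)_{i\in N}$, and let $Y=\sum_{i\in N}v_ix_i$ for uniform $x$. Since $\mathbb EY^2=1$ and $\mathbb EY^4\le3$, Hölder's inequality gives $\mathbb E|Y|\ge1/\sqrt3$.

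Let $\phi(s)$ be the integral over $[0,s]$ of the non-increasing rearrangement of $Y$. This function is concave and vanishes at $0$ and $1$. By symmetry $\phi(1/2)=\mathbb E|Y|/2$. Thus $\phi(s)\ge\min\{s,1-s\}/\sqrt3$.

Once the variables outside $N$ are fixed to $u$, the function $f$ is the indicator of an upper tail of $Y$ of probability $p_u$. By Fact 2.1,
$$\sum_{i\in N}v_i\mu_i=\frac{\mathbb E[fY]}p=\frac{\mathbb E_u\,\phi(p_u)}p\ge\frac\varepsilon{\sqrt3}.$$
So $\sum_{i\in N}\mu_i^2\ge\varepsilon^2/3$. Since $\sum_{k\le n}1/k\le\ell$, for some $k$ the $k$th largest term of this sum is at least $\varepsilon^2/(3k\ell)$. Finally, $\mu_i\le0$ for $i\in N$. ∎

### 3.2 Every LTF is dominated by a product distribution

**Lemma 3.2.** *There is a product distribution $\nu$ with $\nu(x)\ge1/(4n|F|)$ for all $x\in F$.*

*Proof.* If $p\ge1/2$, take the uniform distribution. Otherwise consider $\nu(x)=e^{\lambda w\cdot x}/Z$, where $Z$ normalizes. As $\lambda\to\infty$ it concentrates on the maximizers of $w\cdot x$, which lie in $F$. So we can choose $\lambda>0$ with $\nu(F)=1/2$. The Efron–Stein inequality gives
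$$\frac14=\mathrm{Var}_\nu(f)\le\sum_{i}\sum_{x\in F_i}\frac{\nu(x)\nu(x^{\oplus i})}{\nu(x)+\nu(x^{\oplus i})}\le\sum_i\sum_{x\in F_i}\nu(x^{\oplus i})\le n|F|\,\frac{e^{\lambda\theta}}Z .$$
Every $x\in F$ has $\nu(x)\ge e^{\lambda\theta}/Z$, which proves the lemma. ∎

It follows that coordinates with small bias are jointly close to uniform in entropy, even after conditioning on a rare event.

**Corollary 3.3.** *Let $G\subseteq F$ with $|G|\ge\beta|F|>0$, and let $x\sim G$. For every $J\subseteq[n]$,*
$$\Delta(x_J)\le2\sum_{j\in J}\mu_j^2+17\ln(4n/\beta).$$

*Proof.* Put $\Lambda=\ln(4n/\beta)$. By Lemma 3.2, the uniform distributions on $F$ and on $G$ both have divergence at most $\Lambda$ from $\nu$. For any distribution $\pi$ with marginals $\pi_j$, and any product distribution $\nu$,
$$\mathrm{KL}(\pi\,\|\,\nu)=\mathrm{KL}\Big(\pi\,\Big\|\,\bigotimes_j\pi_j\Big)+\sum_j\mathrm{KL}(\pi_j\,\|\,\nu_j). \tag{3}$$
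Let $\mu'$ be the mean of $x\sim G$. By (3) and Pinsker's inequality, $\mu$ and $\mu'$ are each within Euclidean distance $\sqrt{2\Lambda}$ of the mean of $\nu$. Hence $\|\mu-\mu'\|^2\le8\Lambda$.

Also by (3), the law of $x$ has divergence at most $\Lambda$ from the product of its marginals. By data processing, so does the law of $x_J$. Now apply (3) to $x_J$ and the uniform distribution, and use $\Delta(x_j)\le(\mu_j')^2$:
$$\Delta(x_J)\le\Lambda+\sum_{j\in J}(\mu'_j)^2\le\Lambda+2\sum_{j\in J}\mu_j^2+16\Lambda.\qquad∎$$

### 3.3 Small subcubes through a bichromatic edge are balanced

Call a restriction $\rho$ *$\gamma$-balanced* if $\gamma\le\mathbb E f_\rho\le1-\gamma$.

**Lemma 3.4.** *Let $i\in J\subseteq[n]$ and $x\sim F_i$, and suppose $\Delta(x_J)\le D$. Let $R_0\supseteq\dots\supseteq R_t$ be random sets independent of $x$, where $R_0$ is a $\delta$-random subset of $J\setminus\{i\}$. With probability at least*
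$$1-4\gamma(t+1)-\sqrt{\delta D/2},$$
*all of the restrictions $\rho(x,R_j\cup\{i\})$ are $\gamma$-balanced.*

*Proof.* Call $y\in\{-1,1\}^R$ *extreme* if, for uniform $y'$, one of the events $w_R\cdot y'\ge w_R\cdot y$ and $w_R\cdot y'\le w_R\cdot y$ has probability below $2\gamma$. At most a $4\gamma$ fraction of strings are extreme.

Suppose $i\notin R$ and $x_R$ is not extreme. Since $f(x)=1$, at least a $2\gamma$ fraction of the ways to overwrite $R$ in $x$ give value $1$. Since $f(x^{\oplus i})=0$, at least a $2\gamma$ fraction of the ways to overwrite $R$ in $x^{\oplus i}$ give value $0$. So $\rho(x,R\cup\{i\})$ is $\gamma$-balanced.

For fixed sets, the event that some $x_{R_j}$ is extreme depends only on $x_{R_0}$, and it has uniform measure at most $4\gamma(t+1)$. The lemma follows from (2). ∎

## 4 Detailed description of the lower bound

Fix integers $r,k$ with $1\le k\le c_0r$, where $c_0>0$ is a small absolute constant. In particular $r$ is large. Set
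$$\lambda=1/\sqrt r,\qquad M=4rk,\qquad\theta=2M\tanh\lambda .$$

### 4.1 The hard LTFs

For $\iota\in\{0,1\}$, say that $w\in\{-1,0,1\}^{2M}$ has *type $\iota$* if it has $\iota k$ entries equal to $-1$, $M-2\iota k$ entries equal to $0$, and $M+\iota k$ entries equal to $1$. Define an LTF on $3M$ variables by
$$f_w(x,z)=\mathbf 1\Big[w\cdot x+\sum_{j=1}^Mz_j\ge\theta\Big].$$

For $v\in\{-1,0,1\}$, let $\mathcal B_v$ be the distribution that gives $y\in\{-1,1\}$ probability $e^{\lambda vy}/(2\cosh\lambda v)$. Let $\nu_w=\bigotimes_i\mathcal B_{w_i}$.

We need some binomial estimates. For $M\le m\le3M$, let $S_m$ be a sum of $m$ independent uniform signs, and let $S'_m$ be a sum of $m$ independent draws from $\mathcal B_1$. Then
$$\Pr[S_m=u]=(\cosh\lambda)^me^{-\lambda u}\Pr[S'_m=u]. \tag{4}$$
By Stirling's formula, $\Pr[S'_m=u]$ is always $O(1/\sqrt M)$. It is $\Omega(1/\sqrt M)$ when $u\equiv m\pmod 2$ and $|u-m\tanh\lambda|\le10\sqrt M$.

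Sum (4) over all $u\ge t$ for an upper bound, and over $u\in[t,t+2/\lambda]$ for a lower bound. Since $\lambda\sqrt M=2\sqrt k$, there are absolute constants $c_1,C_1>0$ such that
$$e^{\lambda t}\Pr[S_m\ge t]\le C_1(\cosh\lambda)^m/\sqrt k\qquad\text{for all real }t, \tag{5}$$
$$e^{\lambda t}\Pr[S_m\ge t]\ge c_1(\cosh\lambda)^m/\sqrt k\qquad\text{if }|t-m\tanh\lambda|\le5\sqrt M. \tag{6}$$

**Lemma 4.1.** *There are absolute constants $C_2$ and $c_2\in(0,1]$ with the following properties. For $w$ of either type, $f_w$ has volume at least $2^{-C_2k}$. For type $0$ it is monotone. For type $1$ it is $c_2\sqrt{k/r}$-far from monotone.*

*Proof.* The volume is $p=\Pr[S_m\ge\theta]$ with $m=2M+2\iota k$. We have $|\theta-m\tanh\lambda|\le2k\lambda\le\sqrt M$ and $\lambda\theta\le8k$. So (6) gives $p\ge c_1e^{-8k}/\sqrt k$. Type $0$ has no negative weights and is monotone.

Suppose $w$ has type $1$, and let $\kappa=\lceil\sqrt k/2\rceil\le1/\lambda$. By the Paley–Zygmund inequality and symmetry, the $k$ negative variables contribute at least $\kappa$ with probability at least $3/32$. The same holds for a contribution of at most $-\kappa$.

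Thus, in the notation of Fact 2.1, $\min\{p_u,1-p_u\}\ge3/32$ whenever the other variables contribute a value in $[\theta-\kappa,\theta+\kappa)$. This interval contains $\kappa$ possible values of $S_{2M+k}$. By (4), its probability is
$$\Omega\big(\kappa(\cosh\lambda)^{2M+k}e^{-\lambda\theta}/\sqrt M\big).$$
By (5), $p\le C_1(\cosh\lambda)^{2M+2k}e^{-\lambda\theta}/\sqrt k$. Since $(\cosh\lambda)^k\le e^{k/(2r)}\le2$, the relative distance is $\Omega(\kappa\sqrt{k/M})=\Omega(\sqrt{k/r})$. ∎

### 4.2 Key properties of procedure `Plant`

Let $s\le c_3r/\log r$ be a positive integer, where $c_3>0$ is a small constant. Alice and Bob will build a weight vector $w$ together with an $s\times2M$ matrix whose rows look like independent draws from $\nu_w$. Equivalently, column $i$ should be drawn independently from $P_{w_i}$, where $P_v=\mathcal B_v^{\otimes s}$.

The three column distributions share a large common part. Let $Q$ be $P_{-1}$ conditioned on $|\sum_jy_j|\le1/(10\lambda)$. Under $P_{-1}$, the mean of this sum has absolute value at most $s\lambda\le1/(20\lambda)$. So Hoeffding's inequality gives
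$$d_{\rm TV}(Q,P_{-1})\le2e^{-r/(800s)}\le\frac1{1000r}. \tag{7}$$
For $v\in\{0,1\}$ and $y$ in the support of $Q$,
$$\frac{P_{-1}(y)}{P_v(y)}=e^{-\lambda(1+v)\sum_jy_j}\Big(\frac{\cosh\lambda v}{\cosh\lambda}\Big)^s\le e^{1/5}.$$
Hence $Q\le2P_v$ pointwise. So $Q_v=2P_v-Q$ is a probability distribution, and
$$P_v=\tfrac12Q+\tfrac12Q_v\qquad\text{for }v\in\{0,1\}. \tag{8}$$

In the procedure below, each *slot* has a bit held by Alice, a bit held by Bob, and a public column. Its *weight* is $1$ minus the sum of the two bits. All random choices use public coins.

> **Procedure `Plant`$(a,b)$**
>
> **Input:** An instance $a,b\in\{0,1\}^r$ of the problem in Theorem 2.2.
>
> **Output:** Vectors $a'$ for Alice and $b'$ for Bob, and a public matrix $X$.
>
> 1. Exchange the Hamming weights $|a|$ and $|b|$. Set $n_0=k(|a|+|b|)$ and $n_1=rk-n_0$.
> 2. For each $j\in[r]$, create $k$ *secret* slots with bits $(a_j,b_j)$. Draw their columns independently from $Q$.
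> 3. For each $v\in\{0,1\}$, draw $H_v\sim\mathrm{Bin}(M,1/2)$ and cap it at $M-n_v$. Create $M-n_v$ *dummy* slots with bits $(1-v,0)$. Draw $H_v$ of their columns from $Q_v$ and the rest from $Q$, independently.
> 4. Put the $2M$ slots in uniformly random order. Output their bits as $a',b'$ and their columns as $X$.

**Lemma 4.2.** *`Plant` uses $O(\log r)$ bits, and $w=\mathbf 1-a'-b'$ always has type $\iota=\sum_ja_jb_j$. Conditioned on $w$, the matrix $X$ is within total variation distance $1/100$ of a matrix with independent rows drawn from $\nu_w$.*

*Proof.* Only Step 1 communicates. Among the secret slots, $\iota k$ have weight $-1$, $n_0-2\iota k$ have weight $0$, and $n_1+\iota k$ have weight $1$. So in total there are $M_0=M-2\iota k$ slots of weight $0$ and $M_1=M+\iota k$ of weight $1$, as required.

These totals do not depend on $H_0,H_1$, so after the shuffle $w$ is independent of $(H_0,H_1)$. Given $w,H_0,H_1$, the positions that use $Q_v$ form a uniformly random $H_v$-subset of the $M_v$ positions of weight $v$, independently for $v=0,1$.

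Suppose each $H_v$ had law $\mathrm{Bin}(M_v,1/2)$. Then every position of weight $v$ would choose between $Q$ and $Q_v$ by an independent fair coin. By (8), its column would be an independent draw from $P_v$.

We bound the cost of this change. Since $n_v\le k(r+1)\le M/3$, the cap takes effect with probability $e^{-\Omega(M)}$. Adding one trial to $\mathrm{Bin}(m,1/2)$ changes it by $O(1/\sqrt m)$ in total variation, so
$$d_{\rm TV}\big(\mathrm{Bin}(M,1/2),\mathrm{Bin}(M_v,1/2)\big)=O(k/\sqrt M)=O(\sqrt{c_0}).$$
Finally, replacing $Q$ by $P_{-1}$ in the at most $k$ columns of weight $-1$ costs at most $1/1000$, by (7). The total is below $1/100$ when $c_0$ is small. ∎

### 4.3 Final analysis of the lower bound

**Lemma 4.3.** *Suppose an algorithm, given queries to $f_w$ and samples from $f_w^{-1}(1)$, outputs the type of $w$ with probability at least $2/3$ for every $w$ of either type. Then it makes $\Omega(r/\log r)$ oracle calls.*

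*Proof.* Suppose it makes at most $q$ calls, where $1\le q\le c_4r/\log r$ for a small constant $c_4$. Alice and Bob run `Plant` with $s=\lfloor c_3r/\log r\rfloor$ and simulate the algorithm with fresh public coins. For any public $x$, they compute $w\cdot x$ with $O(\log r)$ bits by exchanging $a'\cdot x$ and $b'\cdot x$. This lets them answer queries.

To produce a sample, they take the next unused row $x$ of $X$ and compute $t=\theta-w\cdot x$. They keep the row with probability
$$A(t)=\frac{e^{\lambda t}\Pr[S_M\ge t]}{C_1(\cosh\lambda)^M/\sqrt k},$$
which is at most $1$ by (5). If they keep it, they draw $z$ uniformly subject to $\sum_jz_j\ge t$ and return $(x,z)$. Otherwise they move to the next row. If the rows run out, they guess.

Suppose first that the rows are exactly independent draws from $\nu_w$. Since $\nu_w(x)$ is proportional to $e^{-\lambda t}$, the product $\nu_w(x)A(t)$ is proportional to the number of $z$ with $f_w(x,z)=1$. So the returned points are independent and exactly uniform in $f_w^{-1}(1)$.

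Moreover, $t$ has mean $(M-2\iota k)\tanh\lambda$ and variance at most $2M$. By Chebyshev's inequality, $|t-M\tanh\lambda|\le3\sqrt M$ with probability at least $1/2$. By (6), each row is kept with probability at least $c_1/(2C_1)$. For small $c_4$, Markov's inequality shows that the rows run out with probability at most $1/100$.

The outcome of the simulation depends only on $w$, $X$ and the fresh coins. By Lemma 4.2, the actual protocol therefore computes $\iota$ with error at most $1/3+2/100<2/5$. It uses $O(q\log r)$ bits, so Theorem 2.2 gives $q=\Omega(r/\log r)$. ∎

*Proof of Theorem 1.* Take
$$k=\big\lfloor\min\{L/C_2,\ \varepsilon\sqrt n/4\}\big\rfloor,\qquad r=\lfloor c_2^2k/\varepsilon^2\rfloor .$$
For large $C$ and small $c$ we have $1\le k\le c_0r$ and $r=\Theta(T)$. Also $3M=12rk\le12k^2/\varepsilon^2\le n$, so we may pad $f_w$ to $n$ variables with zero weights. Padding preserves the volume and, by Fact 2.1, the relative distance.

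By Lemma 4.1, all of these functions have volume at least $2^{-L}$. Those of type $0$ are monotone, and those of type $1$ are $\varepsilon$-far. A tester thus determines the type, and Lemma 4.3 applies. ∎

### 4.4 The distribution-free model

*Proof of Theorem 3.* Let $r=\lfloor n/2\rfloor-1$. Given $a,b$ as in Theorem 2.2, put $w=\mathbf 1-a-b$ and
$$f(x,z)=\mathbf 1\Big[w\cdot x+\sum_{j=1}^{r+2}z_j\ge0\Big].$$
For $x\in\{-1,1\}^r$ and $\sigma\in\{0,1\}$, let $z(x,\sigma)$ be the unique non-increasing string with $w\cdot x+\sum_jz_j\in\{-2\sigma,1-2\sigma\}$. Let $\mathcal D$ be uniform on the $2^{r+1}$ points $(x,z(x,\sigma))$. Each query, and each labelled sample from $\mathcal D$, can be simulated with $O(\log r)$ bits.

If $\iota=0$ then $f$ is monotone. If $\iota=1$ then some $w_i=-1$. Every $x$ with $x_i=-1$ then has $z(x,0)=z(x^{\oplus i},1)$, and the two corresponding points violate monotonicity. These $2^{r-1}$ pairs are disjoint, so $f$ is $1/4$-far from monotone under $\mathcal D$. The lower bound follows from Theorem 2.2.

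For the upper bound, draw $O(n)$ labelled samples and accept if some monotone LTF is consistent with them. Uniform convergence for classes of VC dimension $O(n)$ shows that this is correct. ∎

## 5 Detailed description of the algorithms

### 5.1 Estimating degree-1 coefficients

Direct sampling estimates a Fourier coefficient to accuracy $\eta$ with about $1/\eta^2$ queries. For an LTF, the dependence on $1/\eta$ can be made linear.

**Lemma 5.1.** *There is a procedure `Estimate-Coefficients` with the following guarantee. Let $g$ be an LTF on at most $d$ variables, where $d\ge1$, and let $\eta,\zeta\in(0,1/2]$. The procedure queries $g$ at*
$$O\big((\sqrt d/\eta)\log(d/(\eta\zeta))\big)$$
*independent uniform points. With probability $1-\zeta$ it estimates every $\hat g(i)$ to within $\pm\eta$.*

*Proof.* Query $q$ points and find an LTF $h$ consistent with them. Put $\Gamma=\log(qd/\zeta)$. By Theorem 2.3, with probability $1-\zeta/2$ we have $\Pr[g\ne h]=O(d\Gamma/q)$.

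Now $\hat g(i)=\hat h(i)+\mathbb E[(g(x)-h(x))x_i]$, and computing $\hat h(i)$ needs no queries. Estimate the second term from $q$ fresh points. The summands lie in $[-1,1]$ and have variance $O(d\Gamma/q)$. By Bernstein's inequality and a union bound, with probability $1-\zeta/2$ all errors are $O(\sqrt d\,\Gamma/q)$. This is at most $\eta$ for $q$ of the stated order. ∎

### 5.2 The non-adaptive algorithm

Let $\tau=(\varepsilon/\sqrt n)^{1/2}$ and $B=C_3\,\ell^{5/2}\sqrt n/\varepsilon$, where $C_3$ is a large constant. Write $d_\delta=1+16\delta n$.

> **Algorithm `Subcube-Test`$(f,\varepsilon)$**
>
> 1. From $O(\ell/\tau^2)$ samples, compute estimates $\tilde\mu_i$ that with probability $0.99$ are all within $\pm\tau$ of $\mu_i$. Reject if some $\tilde\mu_i<-\tau$. Otherwise let $J=\{i:\tilde\mu_i\le\tau\}$.
> 2. For all powers of two $\delta\in[B^{-2},1]$ and $\eta\in[B^{-1},1/2]$, run $\lfloor B\eta/\sqrt{d_\delta}\rfloor$ independent trials of the following form.
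>    - Draw $x\sim F$ and a $\delta$-random $R\subseteq J$. Let $\rho=\rho(x,R)$.
>    - If $|R|\le d_\delta$, run `Estimate-Coefficients` on $f_\rho$ with accuracy $\eta/3$. Take $\zeta$ to be $0.01$ divided by the total number of trials.
> 3. Reject if some estimate from Step 2 is below $-\eta/2$. Otherwise accept.

*Proof of Theorem 2(a).* The queries depend only on the samples and the coins, so the algorithm is non-adaptive. Step 1 makes $O(\ell\sqrt n/\varepsilon)$ calls. Each of the $O(\ell^2)$ pairs $(\delta,\eta)$ costs $O(B\ell)$ calls. The total is $O(\ell^{11/2}\sqrt n/\varepsilon)$.

With probability at least $0.98$ all estimates are accurate. A monotone $f$ is then accepted, because $f$ and its restrictions have non-negative degree-1 coefficients.

Now let $f$ be $\varepsilon$-far, and take $K,k,\beta$ from Lemma 3.1. Condition on Step 1 being accurate and not rejecting. Then $K\subseteq J$, and $|\mu_j|\le2\tau$ for all $j\in J$. In particular $\beta\le2\tau$, which gives
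$$n\tau^2=\varepsilon^2/\tau^2\le4\varepsilon^2/\beta^2=12k\ell .$$
By (1) and Corollary 3.3, there is a $D=O(k\ell)$ such that $\Delta(x_J)\le D$ whenever $i\in K$ and $x\sim F_i$. Fix a power of two $\delta=\Theta(1/(k\ell))$ with $\delta D\le1/32$ and $\delta k\le1/16$. This value occurs in Step 2.

Consider one trial with this $\delta$. Let $Y$ be the largest of $0$ and the numbers $-\widehat{f_\rho}(i)$ for $i\in R$, except that $Y=0$ if $|R|>d_\delta$.

**Claim 5.2.** $\mathbb EY\ge k\beta\delta/32$.

*Proof.* For $i\in K$, let $E_i$ be the event that $R\cap K=\{i\}$, $|R|\le d_\delta$, and $\mathbb Ef_\rho\ge1/16$. These events are disjoint and are determined by $\rho$.

Given $\rho$, the point $x$ is uniform among the satisfying assignments consistent with $\rho$. So for $i\in R$, equation (1) applied to $f_\rho$ gives
$$-\widehat{f_\rho}(i)=\mathbb Ef_\rho\cdot\Pr[x\in F_i\mid\rho].$$
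Therefore
$$\mathbb E[Y\mathbf 1_{E_i}]\ge\frac1{16}\Pr[E_i,\ x\in F_i]\ge\frac{\beta\delta}{16}\Pr[E_i\mid x\in F_i,\ i\in R].$$
Under the last conditioning, the first two requirements of $E_i$ each fail with probability at most $1/16$, by Markov's inequality. The third fails with probability at most $1/4+1/8$, by Lemma 3.4 with $t=0$ and $\gamma=1/16$. So the conditional probability is at least $1/2$. Summing over $i\in K$ proves the claim. ∎

Put $y=k\beta\delta/32=\Theta(\beta/\ell)$. Since $Y\le1/2$,
$$Y\le y/2+\sum_\eta2\eta\,\mathbf 1[Y\ge\eta],$$
where $\eta$ ranges over the $O(\ell)$ powers of two in $[y/4,1/2]$. So one such $\eta$ has $\Pr[Y\ge\eta]=\Omega(y/(\eta\ell))$. Also $d_\delta=O(n/k)$, and hence
$$\frac{By}{\ell\sqrt{d_\delta}}=\Omega\Big(\frac{B\beta\sqrt k}{\ell^2\sqrt n}\Big)=\Omega(C_3).$$

For large $C_3$ this gives $B\eta/\sqrt{d_\delta}\ge1$, so the pair $(\delta,\eta)$ occurs in Step 2. It also shows that the expected number of its trials with $Y\ge\eta$ is at least $5$. Such a trial therefore occurs with probability at least $0.99$, and it causes rejection if its estimates are accurate. Overall, the algorithm rejects with probability at least $0.97$. ∎

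### 5.3 The adaptive algorithm

Let $D=L+2\ell$, and let $\delta_0$ be the largest power of two that is at most $1/(32D)$. Let $h=\lceil4\ell\rceil$ and $m=\lceil C_4\ell^2\rceil$, where $C_4$ is a large constant.

> **Subroutine `Explore`$(\rho,j)$**
>
> 1. Query $f_\rho$ at $m$ independent uniform points.
> 2. If $\rho$ has free variables, let $i$ minimize the empirical estimate of $\widehat{f_\rho}(i)$. Query a uniform edge of the subcube in direction $i$. Halt and reject if it violates monotonicity.
> 3. If $j<h$ and Step 1 saw both values, draw two independent $1/4$-random extensions $\rho',\rho''$ of $\rho$. Call `Explore`$(\rho',j+1)$ and `Explore`$(\rho'',j+1)$.

A *run* draws $x\sim F$ and a $\delta_0$-random $R_0\subseteq[n]$, and calls `Explore`$(\rho(x,R_0),0)$. For the analysis, imagine that the complete binary tree of restrictions of depth $h$ is drawn in advance.

**Lemma 5.3.** *A run makes $O(\ell^5)$ oracle calls in expectation.*

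*Proof.* Step 1 sees both values with probability at most $2m\,\mathrm{Var}(f_\rho)$. Each of the $2^j$ nodes at depth $j$ is a $4^{-j}$-random extension of the root. By Lemma 2.4, its expected variance is at most $2^{-j}$. So in expectation at most $2m$ nodes branch at each depth, and the expected cost is $O(hm^2)$. ∎

**Lemma 5.4.** *If $f$ is $\varepsilon$-far from monotone and $p\ge2^{-L}$, then a run rejects with probability $\Omega(\varepsilon^2/(D\ell^3))$.*

*Proof.* Take $K,k,\beta$ from Lemma 3.1, and set
$$t=\lceil\log_2(4/\beta)\rceil\le h,\qquad\delta_t=4^{-t}\delta_0,\qquad\gamma=\frac1{32(h+1)}.$$
Call a path $\rho_0,\dots,\rho_t$ from the root *$i$-good* if all of its restrictions are $\gamma$-balanced and $\widehat{f_{\rho_t}}(i)\le-1/4$. Call it *good* if it is $i$-good for some $i\in K$. Let $Z$ be the number of good paths.

*First moment.* We compare a fixed path of the tree with the following *uniform experiment*. Draw $x$ uniformly from the whole cube, and draw $R_0$ as above. Let each $R_{j+1}$ be a $1/4$-random subset of $R_j$, and set $\rho_j=\rho(x,R_j)$. With respect to the law of this sequence, a path of the tree has density $\mathbb Ef_{\rho_0}/p$. This density is at least $\gamma/p$ on good paths.

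Work in the uniform experiment. Fix $i\in K$, and condition on the event that $x\in F_i$ and $i\in R_t$. This event has probability at least $p\beta\delta_t$. We show that the path is then $i$-good with probability at least $1/2$.

For balance, note that under this conditioning $\Delta(x)\le\ln(1/(p\beta))\le D$. By Lemma 3.4, all of the restrictions are $\gamma$-balanced except with probability $1/8+1/8$.

For the coefficient, let $x'$ be $x$ with the bits in $R_t\setminus\{i\}$ resampled. Before conditioning on $x\in F_i$, a union bound over the two endpoints of the edge in direction $i$ gives
$$\Pr[x\in F_i,\ x'\notin F_i]\le\Pr[f(x)\ne f(x')]=2\,\mathbb E\,\mathrm{Var}\big(f_{\rho(x,R_t\setminus\{i\})}\big).$$
Freeing variable $i$ as well, with probability $\delta_t$, can only increase the expected variance. So Lemma 2.4 bounds the right side by
$$2p\sqrt{2\delta_tD}\le p\,2^{-t}/2\le p\beta/8 .$$
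Hence $\Pr[x'\notin F_i\mid x\in F_i]\le1/8$. Given $x\in F_i$ and $R_t$, the probability that $x'\in F_i$ is exactly $-2\widehat{f_{\rho_t}}(i)$. By Markov's inequality, $\widehat{f_{\rho_t}}(i)\le-1/4$ except with probability $1/4$. Together with the balance estimate, this proves the bound of $1/2$.

By Parseval's identity, a path is $i$-good for at most four values of $i$. Since $2^{-t}\ge\beta/8$,
$$\mathbb EZ\ge2^t\cdot\frac\gamma p\cdot\frac k4\cdot\frac{p\beta\delta_t}2\ge\frac{\gamma\delta_0k\beta^2}{64}=\Omega\Big(\frac{\varepsilon^2}{D\ell^2}\Big).$$

*Second moment.* Condition on the restrictions along one path. For each $j<t$, there are $2^{t-j-1}$ paths that leave it at depth $j$. Each of them ends in a $4^{-(t-j)}$-random extension of $\rho_j$.

The last function on a good path has variance at least $1/16$. So by Lemma 2.4 and Markov's inequality, each of these paths is good with probability at most $16\cdot2^{-(t-j)}$. It follows that $\mathbb EZ^2\le(1+8t)\,\mathbb EZ$, and
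$$\Pr[Z>0]\ge\frac{(\mathbb EZ)^2}{\mathbb EZ^2}=\Omega\Big(\frac{\varepsilon^2}{D\ell^3}\Big).$$

*Following a good path.* Fix a tree that contains a good path. For large $C_4$, Step 1 sees both values at every node of that path, except with probability $2(h+1)(1-\gamma)^m\le1/4$. At its last node, all empirical coefficients are within $1/16$ of the truth, except with probability $1/4$.

If neither failure occurs and the run has not already rejected, it reaches that node and selects a coordinate whose coefficient is at most $-1/8$. The queried edge is then a violation with probability at least $1/4$. So given $Z>0$, the run rejects with probability at least $1/8$. ∎

*Proof of Theorem 2(b).* Perform $O(D\ell^3/\varepsilon^2)$ independent runs, and accept if none of them rejects. By Lemma 5.4, an $\varepsilon$-far input is rejected with probability at least $9/10$. By Lemma 5.3, the expected number of calls is $O(D\ell^8/\varepsilon^2)=\tilde O(L/\varepsilon^2)$.

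Stop and accept if the number of calls reaches ten times this bound. This lowers the rejection probability by at most $1/10$. The algorithm rejects only on seeing a violating edge, so its error is one-sided. ∎
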